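\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\price}{\mathcal{P}}

\begin{document}

\title{A doubly exponential law for the price of smoothing a probability mass function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Discrete kernel smoothers often beat the naive frequency estimator of a probability mass function. Since the latter is admissible under squared error, any such gain has a price, namely a positive worst-case excess risk. Given $k\geq2$, a sample of size $n\geq4$ and finitely many normalized smoothers, we build an estimator of price at most $\exp(-2^k)$. It strictly beats the naive estimator at every distribution whose atoms do not exceed $1-\exp(-2^{k-1})$. Suppose that $k/\log\log n\to\infty$, with polynomially many smoothers fitted on $(1-o(1))n$ observations. Our estimator then matches the best of them up to $o(1/n)$, provided that the atoms are $o(1/\log n)$ and the expected number of distinct observations exceeds $k$ by a fixed factor. Where this number is below $k$ by a fixed factor, no estimator of that price gains more than $o(1/n)$. For triangular kernels with a fixed arm, the least price of matching the best bandwidth at all distributions on the integers, up to a small fixed multiple of $1/n$, is $\exp(-2^{(c+o(1))n^{1/5}})$ with an explicit $c$. The normalized binomial and CoM-Poisson estimators are treated at Poisson laws with growing mean.
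\end{abstract}

\section{Introduction}\label{sec:Intro}

A discrete associated kernel lets the estimate of a probability mass function (pmf) at one point borrow from the observations at other points. The construction goes back to \cite{AA76} for categorical data. For counts, the usual choices are the triangular \citep{KSZ07}, binomial \citep{KSK11} and CoM-Poisson \citep{HSF22} kernels. \cite{EKS22} studied the consistency and asymptotic normality of the normalized estimator for second-order kernels, that is, kernels whose variance vanishes with the bandwidth. Their limit law is that of the unsmoothed frequencies, so it gives no reason to smooth. The reason comes from small and moderate samples, where large gains are observed at particular pmfs; see \cite{SK17}. In the simulations of \cite{EKS22}, such gains occur even for the binomial kernel, which is of first order (its variance does not vanish). We ask whether these gains can be had without losing to the frequencies at other pmfs.

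Let $X_1,\dots,X_n$ be independent with pmf $f$ on a finite or countable set $\T\subseteq\mathbb{R}$. Write $N=(N_x)_{x\in\T}$ for the vector of counts and $p_n=N/n$ for the naive estimator. An associated kernel is a family of pmfs $K_{x,h}(\cdot)$, indexed by a target $x\in\T$ and a bandwidth $h>0$. Whenever $0<C_n<\infty$, its normalized estimator is the pmf
\begin{equation}\label{eq:estim}
\widehat f_{n,h}=\frac{\widetilde f_{n,h}}{C_n},\qquad\text{where}\quad
\widetilde f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\quad C_n=\sum_{x\in\T}\widetilde f_{n,h}(x).
\end{equation}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $\ell^2(\T)$. An estimator $g$ is any function of the sample with values in $\ell^2(\T)$, and its risk is $R(g,f)=\E\|g-f\|^2$. In particular $R(p_n,f)=(1-\|f\|^2)/n$. In the spirit of \cite{HL52}, we measure the cost of using $g$ by its worst case.

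\begin{definition}
The price of an estimator $g$ is
$$\price(g)=\sup_f\{R(g,f)-R(p_n,f)\},$$
where the supremum is over all pmfs on $\T$.
\end{definition}

The price is nonnegative, because $p_n$ has zero risk at a point mass. The following classical result shows that no gain is free.

\begin{theorem}\citep{Johnson71,Alam79}\label{th:adm}
On a finite set $\T$, the naive estimator is admissible: if $\price(g)=0$, then $R(g,f)=R(p_n,f)$ for all $f$.
\end{theorem}

The same holds for infinite $\T$; see \cite{Brown81} and \cite{MGV85} for the stepwise Bayes method behind such results. Together with the theorem of \cite{Gutmann82}, this is usually read as saying that there is no Stein effect for frequencies. The positive results known to us are of a different kind. They concern the leading terms of the risk in sparse tables \citep{FH73}, smooth cell probabilities \citep{HT87}, or most of the simplex in the sense of volume \citep{BO19}. General oracle inequalities for kernel selection, such as those of \cite{LMR16}, have remainders of order at least $1/n$, which is the whole risk of $p_n$. None of these results says how large the price must be.

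We show that the answer is governed by the number $D_n$ of distinct values in the sample, through its mean
$$\mu_n(f)=\E D_n=\sum_{x\in\T}\left[1-\{1-f(x)\}^n\right].$$
For pmfs whose largest atom is $o(1/\log n)$, the least price of removing a fixed fraction of the naive risk at $f$ is
$$\exp\left(-2^{(1+o(1))\mu_n(f)}\right).$$
At such pmfs, the gain of any smoother is attained at this price by an explicit modification of that smoother. Without any assumption on the kernel, and for every $n\geq4$, the modified estimator strictly beats $p_n$ outside a doubly exponentially small neighbourhood of the point masses. Section \ref{sec:Results} presents the construction and the matching lower bound, and applies them to the triangular, binomial and CoM-Poisson kernels. All proofs are in Section \ref{sec:Proofs}.

\section{Results and illustrations}\label{sec:Results}

The construction has two stages. The first lowers the risk slightly, and the second spends part of this saving on smoothing. Fix a real number $k\geq2$, let $H_j=\sum_{i=1}^j1/i$ with $H_0=0$, and put
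$$\eps=\exp(-2^k),\qquad \theta_j=\frac{\eps^{2^{-j}}}{16H_n}\quad(j\geq0).$$
For a vector $N$ of counts with $D$ nonzero entries, define the discounts
$$\psi_x(N)=\theta_D+\theta_{D-1}\frac{H_{N_x}}{H_n}\quad\text{if }N_x\geq1,\qquad \psi_x(N)=0\quad\text{if }N_x=0.$$
They lie in $[0,1/8]$. If $\T$ is infinite, let $u_n$ be the pmf which equals $(N_x-\psi_x)/n$ at the observed points and shares the remaining mass equally among the first $D$ unobserved points, in a fixed enumeration of $\T$. If $\T$ is finite, let $u_n$ be the Euclidean projection of $(N-\psi)/n$ on the set of pmfs.

The constant part of $\psi_x$ is an absolute discount in the sense of \cite{NEK94}. The harmonic part is borrowed from the estimators of Poisson means of \cite{Peng75} and \cite{Hudson78}. What matters here is the way in which the two coefficients depend on $D$.

\begin{proposition}\label{prop:disc}
Let $J=D_{n+1}$ be the number of distinct values among $n+1$ observations from $f$, and set
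$$\Gamma(f)=\E\left[(J-1)\,\eps^{2^{1-J}}\right].$$
For every $n\geq1$ and every pmf $f$,
$$R(u_n,f)-R(p_n,f)\leq\frac{\eps\,\P(J=1)-2\Gamma(f)}{32n^2H_n^2}.$$
\end{proposition}

For the second stage, write $n=\ell+m$ with $2\leq m\leq n/2$. Let $g_1,\dots,g_r$ be any pmf-valued estimators computed from $X_1,\dots,X_\ell$. For instance, they can be estimators \eqref{eq:estim} with various kernels and with fixed or cross-validated bandwidths. Let $p_\ell$ and $q$ be the frequencies of the first $\ell$ and of the last $m$ observations. Define
$$v_j=\frac{g_j-p_\ell}{\|g_j-p_\ell\|},\qquad V_j=\frac1{m-1}\sum_{i>\ell}\left\{v_j(X_i)-\langle v_j,q\rangle\right\}^2,$$
with $v_j=0$ if $g_j=p_\ell$. With $\alpha=(25nH_n)^{-2}$ and $t=\log(2r/\alpha)$, put
$$\rho_j=\sqrt{\frac{8V_jt}{m}}+\frac{7t}m,\qquad s_j=\left(\langle v_j,q-u_n\rangle-\rho_j\right)_+.$$
Thus $s_j$ is the length of a step in the direction $v_j$ which the last $m$ observations show to be beneficial. Changing an estimate only when a confidence bound supports the change is also the idea of \cite{TDB24}.

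For a summable $w$ with $\sum_xw(x)=1$, let $\Pi w=(w-c)_+$, where $c\geq0$ is chosen to make the total mass one \citep{GHU03}. Let $j^*$ be the first index maximizing $s_j$. The \emph{safeguarded estimator} is the pmf
$$
f_n^*=\begin{cases}\Pi(u_n+s_{j^*}v_{j^*})&\text{if }D_\ell\geq k,\\ u_n&\text{if }D_\ell<k.\end{cases}
$$

\begin{theorem}[Domination]\label{th:dom}
For every $n\geq4$, every choice of $g_1,\dots,g_r$ and every pmf $f$,
$$R(f_n^*,f)-R(p_n,f)\leq\frac{\eps\,\P(J=1)-\Gamma(f)}{32n^2H_n^2}.$$
In particular, $\price(f_n^*)\leq\exp(-2^k)$, and
$$R(f_n^*,f)<R(p_n,f)\qquad\text{whenever}\quad\|f\|_\infty\leq1-\exp(-2^{k-1}).$$
\end{theorem}

The improvement guaranteed by Theorem \ref{th:dom} is small. The large gains come from the smoothers, and the next result says when they are kept.

\begin{theorem}[Oracle inequality]\label{th:oracle}
For every $n\geq4$ and every pmf $f$,
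$$R(f_n^*,f)\leq\min_{j\leq r}R(g_j,f)+\frac{50(\omega+\omega^2)+4\,\P(D_\ell<k)^{1/2}}{n},$$
where
$$\omega=\sqrt{\frac mn}+\sqrt{\frac{nt\|f\|_\infty}m}+\frac{t\sqrt n}m+\frac1{H_n}.$$
\end{theorem}

At a fixed pmf, the smoothing step becomes negligible as $n$ grows. The limit law in \citet[Theorem 2.4]{EKS22} therefore holds for the safeguarded version of every normalized estimator, whatever its order and its bandwidth.

\begin{proposition}[Asymptotic normality]\label{prop:clt}
Fix $f$ and let $n,m\to\infty$, with $k$, $r$ and the $g_j$ depending arbitrarily on $n$. Then $\sqrt n\|f_n^*-p_n\|\to0$ in probability. Hence, for each $x\in\T$, $\sqrt n\{f_n^*(x)-f(x)\}$ converges in distribution to $\mathcal N(0,f(x)\{1-f(x)\})$.
\end{proposition}

We turn to the lower bound, which is a quantitative form of Theorem \ref{th:adm}. For an estimator $g$, let $\bar g(N)$ be its average over the orderings of the sample.

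\begin{theorem}[Quantitative admissibility]\label{th:rigid}
Let $0<\eps\leq1$ and $A=n\{4+2\log n+\log(1/\eps)\}$. If $\price(g)\leq\eps$, then every vector $N$ of counts with $D$ nonzero entries satisfies
$$\|\bar g(N)-N/n\|\leq20A^D\,\eps^{2^{-D}}.$$
\end{theorem}

The exponent $2^{-D}$ cannot be improved for any $D\leq n$. Indeed, on an infinite $\T$, the estimator $u_n$ has price at most $\eps$ and $\|u_n-N/n\|\geq\eps^{2^{-D}}/(16nH_n)$. Exponents of this form are known in error bounds for degenerate systems of convex quadratic or matrix inequalities \citep{WP94,Sturm00}. Here the number of distinct observations plays the part of their degree of singularity.

The upper and lower bounds meet in our main result.

\begin{theorem}[Sharp threshold]\label{th:main}
Fix $\eta\in(0,1)$, and let $k=k_n$ satisfy $k_n/\log\log n\to\infty$.
\begin{itemize}
\item[(a)] Let $\tau_n\log n\to0$, $\log r=\mathcal O(\log n)$ and $m=\lceil n\max\{(\tau_n\log n)^{1/2},n^{-1/4}\}\rceil$. Then $\price(f_n^*)\leq\exp(-2^{k_n})$ and
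$$R(f_n^*,f)\leq\min_{j\leq r}R(g_j,f)+o(1/n),$$
uniformly over the pmfs with $\|f\|_\infty\leq\tau_n$ and $\mu_n(f)\geq(1+\eta)k_n$.
\item[(b)] Uniformly over the estimators with $\price(g)\leq\exp(-2^{k_n})$ and the pmfs with $\mu_n(f)\leq(1-\eta)k_n$,
$$R(g,f)\geq R(p_n,f)-o(1/n).$$
\end{itemize}
\end{theorem}

\begin{corollary}[Price of a gain]\label{cor:price}
Fix $\gamma\in(0,1)$, and let $(f_n)$ be pmfs with $\|f_n\|_\infty\log n\to0$. Let $\price_n$ be the infimum of $\price(g)$ over the estimators such that $R(g,f_n)\leq(1-\gamma)R(p_n,f_n)$. Then
$$\log_2\log(1/\price_n)\sim\mu_n(f_n).$$
\end{corollary}

On this scale, removing $1\%$ of the risk costs as much as removing $99\%$. The exceptional set of Theorem \ref{th:dom} is optimal on the same scale. To see this, suppose that a pmf-valued $g$ is no worse than $p_n$ whenever $\|f\|_\infty\leq1-\delta$, where $\delta\leq1/2$. Any other pmf is brought into this set by moving a mass of at most $\delta$, which changes the risk difference by at most $4n\delta+4\delta$. So $\price(g)\leq8n\delta$, and Theorem \ref{th:main}(b) applies.

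We end this section with the usual kernels. First take $\T=\mathbb Z$ and $K_{x,h}(z)=\kappa_h(z-x)$, so that $C_n=1$, under the following assumption.

\medskip
\noindent\textbf{(S)}: Each $\kappa_h$ is a symmetric pmf with variance $\sigma_h^2>0$, nonincreasing on $\mathbb N$, and supported by $\{-a,\dots,a\}$ for a fixed arm $a$.
\medskip

\noindent This covers the triangular kernels $\kappa_h(y)\propto(a+1)^h-|y|^h$, $|y|\leq a$. For such families, the price can be determined with no restriction on $f$.

\begin{theorem}[Price of a kernel family]\label{th:tri}
Assume {\bf(S)} and fix $0<\gamma<1-\inf_h\|\kappa_h\|^2$. Let $\price_n(\gamma)$ be the infimum of $\price(g)$ over the estimators such that
\begin{equation}\label{eq:match}
R(g,f)\leq\inf_{h}R(\widehat f_{n,h},f)+\frac\gamma n\qquad\text{for every pmf $f$ on }\mathbb Z.
\end{equation}
Then
$$\log_2\log\frac1{\price_n(\gamma)}\sim\{c(\gamma)\,n\}^{1/5},\qquad\text{where}\quad\frac1{c(\gamma)}=\sup_h\frac{1-\gamma-\|\kappa_h\|^2}{180\,\sigma_h^4}.$$
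\end{theorem}

For the triangular kernel with $a=1$, the weight $\kappa_h(1)$ ranges over $(0,1/3)$ and the supremum is attained at $\kappa_h(1)=\gamma/2$. This gives $c(\gamma)=360\gamma/(2-3\gamma)$ for $0<\gamma<2/3$.

Next take $\T=\mathbb N$ and the two kernels compared by \cite{EKS22}, for which $C_n$ is random. The binomial kernel $K_{x,h}$ is the law $\mathcal B(x+1,(x+h)/(x+1))$. The CoM-Poisson kernel is $K_{x,h}(z)\propto(\zeta^z/z!)^{1/h}$, with $\zeta=\zeta(x,h)$ chosen to make the mean equal to $x$.

\begin{proposition}\label{prop:poisson}
Let $f_n$ be the Poisson pmf with mean $\lambda=n^\beta$, where $2/5<\beta<2$. Then
$$\mu_n(f_n)\sim2\sqrt{(2-\beta)\lambda\log n},$$
and $nR(\widehat f_{n,h_n},f_n)\to\|\kappa\|^2<1$ in each of the following cases:
\begin{itemize}
\item[(i)] the binomial kernel with $\sqrt nh_n\to0$, where $\kappa(i)=e^{-1}/(1-i)!$ for $i\leq1$, so that $\|\kappa\|^2=0.3085\ldots$;
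\item[(ii)] the CoM-Poisson kernel with $h_n=h_0/\lambda$ for a fixed $h_0>0$, where $\kappa$ is the pmf on $\mathbb Z$ proportional to $\exp\{-i^2/(2h_0)\}$.
\end{itemize}
The limits are unchanged if the estimator uses only $\ell\sim n$ observations.
\end{proposition}

By Theorem \ref{th:main} and Corollary \ref{cor:price}, these gains can be kept at the price
$$\exp\left(-2^{(2+o(1))\sqrt{(2-\beta)\lambda\log n}}\right),$$
and the constant in the exponent is optimal. Part (i) also suggests why the binomial estimator looks consistent in simulations: for a large Poisson mean, its bias is negligible while $n$ is small compared with $\lambda^{5/2}$. For $\lambda=8$ and $n=10,25,50,100$, the errors in Table 1 of \cite{EKS22}, multiplied by $n$, are $0.30$, $0.25$, $0.28$ and $0.27$. The comparison is only indicative, as their bandwidths are cross-validated.

The small prices above belong to $f_n^*$, and not to the unmodified kernel estimators. Our constants are not tuned for samples of practical size. Finally, we do not know whether the condition $\|f_n\|_\infty\log n\to0$ in Corollary \ref{cor:price} can be weakened to $\|f_n\|_\infty\to0$.

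\section{Proofs of results}\label{sec:Proofs}

We first collect some elementary facts. Two pmfs are at distance at most $\sqrt2$. If $\mathbf 1_x$ is the unit vector at $x$, the centred vectors $Y_i=\mathbf 1_{X_i}-f$ satisfy $\|Y_i\|^2\leq2$ and $\E\|Y_i\|^2\leq1$. Expanding the fourth power gives $\E\|\sum_iY_i\|^4\leq2n+3n(n-1)$. Thus, for every event $B$,
\begin{equation}\label{eq:fourth}
\E\left[\|p_n-f\|^2;B\right]\leq\frac{\sqrt3}{n}\,\P(B)^{1/2}.
\end{equation}
The events $\{N_x=0\}$ are negatively correlated, the map $n\mapsto1-\{1-f(x)\}^n$ is concave, and $1-e^{-s}\geq\min(s,1)/2$. It follows that
\begin{equation}\label{eq:D}
\mathrm{Var}(D_n)\leq\mu_n(f),\qquad\mu_\ell(f)\geq\frac\ell n\mu_n(f),\qquad\mu_n(f)\geq\frac12\sum_x\min\{nf(x),1\}.
\end{equation}
Lastly, for every pmf $f$ we have $\langle w-\Pi w,f-\Pi w\rangle=\langle\min(w,c),f\rangle-c\leq0$, and so
\begin{equation}\label{eq:proj}
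\|\Pi w-f\|\leq\|w-f\|.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
The sequence $(\theta_j)$ increases, and $\theta_j^2=\theta_{j-1}/(16H_n)$. When $\T$ is infinite, the vector added on the unobserved points has norm at most $\|\psi\|/n$, by the Cauchy--Schwarz inequality. Its inner product with $p_n-f$ is nonpositive. Hence
\begin{align}
\|u_n-p_n\|^2&\leq\frac{2\|\psi\|^2}{n^2}\leq\frac{8D_n\theta_{D_n}^2}{n^2}\leq\frac1{32nH_n^2},\label{eq:up}\\
\|u_n-f\|^2-\|p_n-f\|^2&\leq-\frac2n\langle\psi,p_n-f\rangle+\frac{8D_n\theta_{D_n}^2}{n^2}.\label{eq:loss}
\end{align}
When $\T$ is finite, both bounds hold because projection reduces the distance to every pmf.

Add an independent observation $X_{n+1}$. Let $M=N+\mathbf 1_{X_{n+1}}$, which has $J\geq D_n$ nonzero entries. The last term of \eqref{eq:loss} is then at most $J\theta_{J-1}/(2n^2H_n)$.

For the linear term, note that $\E\langle\psi,p_n\rangle=\E\psi_{X_1}(M-\mathbf 1_{X_{n+1}})$. Exchanging $X_1$ and $X_{n+1}$ shows that
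$$\E\langle\psi,f\rangle=\E\psi_{X_{n+1}}(M-\mathbf 1_{X_{n+1}})=\E\psi_{X_1}(M-\mathbf 1_{X_1}).$$
Conditioning on $M$, we obtain
\begin{equation}\label{eq:stein}
\E\langle\psi,p_n-f\rangle=\E\sum_{x\neq y}\frac{M_xM_y}{n(n+1)}\left\{\psi_x(M-\mathbf 1_y)-\psi_x(M-\mathbf 1_x)\right\},
\end{equation}
where $x$ and $y$ range over the support of $M$.

Let $\iota_x=1$ if $M_x\geq2$, and $\iota_x=0$ otherwise. For each pair in \eqref{eq:stein},
$$\psi_x(M-\mathbf 1_x)=\theta_J\iota_x+\theta_{J-1}\frac{H_{M_x-1}}{H_n},\qquad
\psi_x(M-\mathbf 1_y)\geq\theta_J\iota_y+\theta_{J-1}\frac{H_{M_x}}{H_n}.$$
The second relation is an equality if $M_y\geq2$. If $M_y=1$, it holds because $M-\mathbf 1_y$ has $J-1$ nonzero entries, so that $\psi_x(M-\mathbf 1_y)\geq\theta_{J-1}$, while $M_x\leq n$.

The difference in \eqref{eq:stein} is therefore at least $\theta_J(\iota_y-\iota_x)+\theta_{J-1}/(H_nM_x)$. The first part is antisymmetric in $(x,y)$ and cancels in the sum. Since $\sum_{x\neq y}M_y=(J-1)(n+1)$, we find that
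$$\E\langle\psi,p_n-f\rangle\geq\frac{\E[(J-1)\theta_{J-1}]}{nH_n}.$$
Consequently,
$$R(u_n,f)-R(p_n,f)\leq\frac1{16n^2H_n^2}\,\E\left[\left\{\frac J2-2(J-1)\right\}\eps^{2^{1-J}}\right].$$
The term in braces equals $1/2$ if $J=1$, and is at most $-(J-1)$ if $J\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dom}]
We use the empirical Bernstein inequality of \citet[Theorem 4]{MP09}. It states that, for i.i.d.\ $W_1,\dots,W_m$ in $[0,1]$ with sample mean $\bar W$ and unbiased sample variance $V$,
$$\E W_1-\bar W\leq\sqrt{\frac{2Vt}m}+\frac{7t}{3(m-1)}$$
with probability at least $1-2e^{-t}$. Given $X_1,\dots,X_\ell$, the variables $-v_j(X_i)$, $i>\ell$, are i.i.d.\ in an interval of length at most $\sqrt2$. By rescaling and a union bound, the event
$$\mathcal E=\left\{\langle v_j,q-f\rangle\leq\sqrt{2V_jt/m}+7t/m\ \text{ for all }j\leq r\right\}$$
has conditional probability at least $1-\alpha$. On $\mathcal E$,
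\begin{equation}\label{eq:s}
s_j\leq\left(\langle v_j,f-u_n\rangle-\sqrt{2V_jt/m}\right)_+\qquad\text{for all }j.
\end{equation}
Expanding $\|u_n+s_{j^*}v_{j^*}-f\|^2$ and using \eqref{eq:proj}, we deduce that
\begin{equation}\label{eq:step}
\|f_n^*-f\|^2\leq\|u_n-f\|^2-s_{j^*}^2\qquad\text{on }\mathcal E\cap\{D_\ell\geq k\}.
\end{equation}

The event $\{D_\ell\geq k\}$ depends only on the first $\ell$ observations, and $f_n^*=u_n$ outside it. Therefore
$$R(f_n^*,f)\leq R(u_n,f)+2\alpha\,\P(D_\ell\geq k).$$
If $D_\ell\geq k$, then $J\geq k\geq2$ and $(J-1)\eps^{2^{1-J}}\geq e^{-2}$. So $\P(D_\ell\geq k)\leq e^2\Gamma(f)$. As $2e^2/625<1/32$, Proposition \ref{prop:disc} yields the first inequality of the theorem and the bound on the price.

Suppose finally that $\|f\|_\infty\leq1-\sqrt\eps$. Then $\P(J=1)=\sum_xf(x)^{n+1}\leq1-\sqrt\eps$, and
$$\Gamma(f)\geq\sqrt\eps\,\P(J\geq2)\geq\eps>\eps\,\P(J=1).\qedhere$$
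\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Fix $j$, and set
$$G=\|p_\ell-f\|,\qquad B=\langle v_j,f-p_\ell\rangle_+,\qquad\xi=|\langle v_j,q-f\rangle|+\|u_n-p_\ell\|+\rho_j.$$
Since $g_j-p_\ell$ is a nonnegative multiple of $v_j$, we have $\|g_j-f\|^2\geq G^2-B^2$. Also, $s_{j^*}\geq s_j\geq(B-\xi)_+$ and $B\leq G$, so that $s_{j^*}^2\geq B^2-2G\xi$. Moreover $\|u_n-f\|\leq G+\xi$. With \eqref{eq:step}, these bounds give, for every sample,
\begin{equation}\label{eq:path}
\|f_n^*-f\|^2\leq\|g_j-f\|^2+4G\xi+\xi^2+G^2\mathbb I\{D_\ell<k\}+2\,\mathbb I\{\mathcal E^c\}.
\end{equation}

Given the first $\ell$ observations, $v_j(X_n)$ has variance at most $\sum_xf(x)v_j(x)^2\leq\|f\|_\infty$. Thus $\E\langle v_j,q-f\rangle^2\leq\|f\|_\infty/m$ and $\E V_j\leq\|f\|_\infty$. In addition, $\E\|p_n-p_\ell\|^2\leq1/\ell-1/n\leq2m/n^2$. Using \eqref{eq:up} and $t\geq1$, we get
$$(\E\xi^2)^{1/2}\leq(1+\sqrt{8t})\sqrt{\frac{\|f\|_\infty}m}+\frac{7t}m+\frac{\sqrt{2m}}n+\frac1{\sqrt{32n}\,H_n}\leq\frac{7\omega}{\sqrt n}.$$
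Now take expectations in \eqref{eq:path}, with $\E G^2\leq2/n$ and with \eqref{eq:fourth} for the sample size $\ell\geq n/2$. After multiplication by $n$, the remainder is at most
$$28\sqrt2\,\omega+49\omega^2+2\sqrt3\,\P(D_\ell<k)^{1/2}+2n\alpha.$$
The result follows, since $2n\alpha\leq1/H_n\leq\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
By \eqref{eq:proj}, $\|f_n^*-p_n\|\leq\|u_n-p_n\|+s_{j^*}$. In view of \eqref{eq:up}, it suffices to show that $\sqrt ns_{j^*}\to0$ in probability.

Let $S$ be a nonempty finite subset of the support of $f$, and put $\phi=\min_Sf$. Let $Z=\sqrt n(f-p_n)$ and
$$Q=\Big|\sum_{x\in S}Z(x)\Big|+\Big\{\sum_{x\notin S}Z(x)^2\Big\}^{1/2},$$
so that $\E Q\leq2f(\T\setminus S)^{1/2}$. Since $\E\|Z\|^2\leq1$ and $t\to\infty$, the following hold with probability tending to one: $\mathcal E$ occurs, $q\geq\phi/2$ on $S$, and $\|Z\|^2\leq\phi t$.

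In that case $\sum_{x\in S}\{v_j(x)-\langle v_j,q\rangle\}^2\leq2V_j/\phi$ for every $j$. As $|\langle v_j,q\rangle|\leq1$, this implies
$$\langle v_j,Z\rangle\leq\sqrt{2V_j/\phi}\,\|Z\|+Q\leq\sqrt{2V_jt}+Q.$$
Then \eqref{eq:s} gives $\sqrt ns_{j^*}\leq Q+\sqrt n\|u_n-p_n\|$. We conclude by taking $f(\T\setminus S)$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
By Jensen's inequality, $\price(\bar g)\leq\eps$. Put $d(N)=\bar g(N)-N/n$, and consider the increasing sequence $b_j=20A^j\eps^{2^{-j}}$, $j\geq0$. We argue by induction on $D\in\{1,\dots,n\}$. Assume that $\|d(N)\|\leq b_{D-1}$ whenever $N$ has fewer than $D$ nonzero entries, which is an empty condition for $D=1$. Fix $S\subseteq\T$ with $D$ elements. Below, $N$ ranges over the count vectors supported within $S$.

\paragraph{$\diamond$ Step 1: A truncated Haldane prior on $S$.}
Let $y_0=\sqrt\eps/(5n)$. For $y\in(y_0,\infty)^S$, write $|y|=\sum_xy_x$ and $f_y=y/|y|$, and define the finite measure
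$$\nu(dy)=\frac{|y|^n}{n!}\prod_{x\in S}\frac{e^{-y_x}}{y_x}\,dy_x.$$
The marginal weight of $N$ is
$$w(N)=\int\P_{f_y}(N)\,\nu(dy)=\prod_{x\in S}\frac1{N_x!}\int_{y_0}^\infty s^{N_x-1}e^{-s}\,ds.$$
A factor in this product is at most $1/N_x$ if $N_x\geq1$, and at most $1+\log(1/y_0)$ if $N_x=0$. So the total mass of $\nu$ satisfies
$$W=\sum_Nw(N)\leq\{1+\log(1/y_0)+H_n\}^D\leq(A/n)^D.$$
Let $z(N)$ be the posterior mean of $N/n-f_y$. Integrating $R(\bar g,f_y)-R(p_n,f_y)\leq\eps$ against $\nu$ gives
\begin{equation}\label{eq:bayes}
\sum_Nw(N)\left\{\|d(N)\|^2+2\langle d(N),z(N)\rangle\right\}\leq\eps W.
\end{equation}

\paragraph{$\diamond$ Step 2: Lower bounds for the terms of \eqref{eq:bayes}.}
If $N$ vanishes somewhere on $S$, the induction hypothesis and $\|z(N)\|\leq\sqrt2$ show that the term in braces is at least $-3b_{D-1}$.

Suppose now that $N$ has support exactly $S$. Let $Y_x$, $x\in S$, be independent gamma variables with shapes $N_x\geq1$ and unit scale, and let $\Omega=\{\min_xY_x>y_0\}$. The posterior law of $y$ is that of $Y$ given $\Omega$. These gamma densities are bounded by one, so $\P(\Omega^c)\leq Dy_0\leq\sqrt\eps/5$. Since $\E(Y/|Y|)=N/n$, we obtain
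$$w(N)=\frac{\P(\Omega)}{\prod_xN_x}\geq\frac45n^{-D},\qquad\|z(N)\|\leq\frac{\sqrt2\,\P(\Omega^c)}{\P(\Omega)}\leq\frac{\sqrt{2\eps}}4.$$
The term in braces is then at least $\|d(N)\|^2/2-2\|z(N)\|^2\geq\|d(N)\|^2/2-\eps$.

Insert both bounds in \eqref{eq:bayes}. For each $N$ with support $S$,
$$\|d(N)\|^2\leq\frac52A^D(2\eps+3b_{D-1})\leq155A^{2D-1}\eps^{2^{1-D}}\leq b_D^2,$$
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) The bound on the price is in Theorem \ref{th:dom}. We have $t=\mathcal O(\log n)$, and the choice of $m$ gives $m/n\to0$ and $\omega\to0$, uniformly for $\|f\|_\infty\leq\tau_n$. By \eqref{eq:D}, $\mu_\ell(f)\geq(1+\eta/2)k$ for large $n$. Chebyshev's inequality then gives
$$\P(D_\ell<k)\leq\frac{\mu_\ell(f)}{\{\mu_\ell(f)-k\}^2}=\mathcal O(1/k).$$
It remains to apply Theorem \ref{th:oracle}.

(b) Apply Theorem \ref{th:rigid} with $\eps=\exp(-2^k)$, for which $\log A=\mathcal O(k+\log n)$. On the event $B=\{D_n\leq(1-\eta/2)k\}$,
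$$\|\bar g-p_n\|\leq20\exp\left(k\log A-2^{\eta k/2}\right).$$
This is at most $n^{-2}$ for large $n$, because $2^{\eta k/4}$ grows faster than both $k^2$ and $\log n$. By \eqref{eq:D} and Chebyshev's inequality, $\P(B^c)\leq4/(\eta^2k)$. Hence \eqref{eq:fourth} yields
$$R(g,f)\geq\E\left[\|\bar g-f\|^2;B\right]\geq R(p_n,f)-\frac3{n^2}-\frac{2\sqrt3}{n\eta\sqrt k}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
We have $R(p_n,f_n)\sim1/n$. By \eqref{eq:D}, $\mu_n(f_n)\geq\min(n,1/\|f_n\|_\infty)/2$, so that $\mu_n(f_n)/\log n\to\infty$. Fix $\eta\in(0,1)$. With $k_n=\mu_n(f_n)/(1+\eta)$ and the single constant estimator $g_1=f_n$, Theorem \ref{th:main}(a) gives $\price_n\leq\exp(-2^{k_n})$ for large $n$. With $k_n=\mu_n(f_n)/(1-\eta)$, part (b) gives $\price_n\geq\exp(-2^{k_n})$ for large $n$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tri}]
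We drop the index $h$, and write $b=\kappa*f-f$ for the bias and $\Delta f(x)=f(x+1)-2f(x)+f(x-1)$. The bias--variance decomposition gives
\begin{equation}\label{eq:gain}
n\{R(p_n,f)-R(\widehat f_{n,h},f)\}=1-\|\kappa\|^2-n\|b\|^2-\left(\|f\|^2-\|\kappa*f\|^2\right),
\end{equation}
where the last bracket lies in $[0,\|f\|_\infty]$. Under {\bf(S)},
\begin{equation}\label{eq:kappa}
1-\|\kappa\|^2\leq2\{1-\kappa(0)\}\leq\min\{2\sigma^2,4a\kappa(1)\}.
\end{equation}
Thus $1/c(\cdot)$ is finite on $(0,\infty)$. As a supremum of affine functions it is convex, and hence continuous there. It is positive at $\gamma$.

\paragraph{$\diamond$ Step 1: The pmfs at which the kernel gains.}
Fix $\gamma'\in(0,\gamma)$. Let $\mathcal G_n$ be the set of pmfs for which \eqref{eq:gain} is at least $\gamma'$ for some $h$. We claim that, uniformly on $\mathcal G_n$,
\begin{equation}\label{eq:claim}
\|f\|_\infty=\mathcal O(n^{-1/5})\qquad\text{and}\qquad\mu_n(f)\geq(1-o(1))\{c(\gamma')n\}^{1/5}.
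\end{equation}
For such $f$ and $h$, \eqref{eq:gain} and \eqref{eq:kappa} give
\begin{equation}\label{eq:b}
\sigma^2\geq\frac{\gamma'}2,\qquad\kappa(1)\geq\frac{\gamma'}{4a},\qquad n\|b\|^2\leq1-\gamma'-\|\kappa\|^2\leq\frac{180\sigma^4}{c(\gamma')}.
\end{equation}
Since $\sum_y\kappa(y)(1-\cos ys)\geq2\kappa(1)(1-\cos s)$, Parseval's identity shows that $\|\Delta f\|\leq\|b\|/\kappa(1)=\mathcal O(n^{-1/2})$. Split the Fourier inversion integral of $f$ at $|s|=s_0$, and use the Cauchy--Schwarz inequality on the outer part. This gives $\|f\|_\infty=\mathcal O(s_0+s_0^{-3/2}\|\Delta f\|)$. The choice $s_0=n^{-1/5}$ proves the first half of \eqref{eq:claim}.

For the second half, we may assume that $\mu_n(f)\leq\{c(\gamma')n\}^{1/5}$. Let $S=\{x:f(x)>n^{-1/2}\}$. Then $|S|\leq\mu_n(f)/(1-e^{-\sqrt n})$, and by \eqref{eq:D},
$$f(\mathbb Z\setminus S)\leq n^{-1/2}\sum_x\min\{nf(x),1\}\leq2n^{-1/2}\mu_n(f)\to0.$$
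Let $I$ be a maximal interval of $S$, with $L$ points and centre $x_I$. The polynomial $P(x)=(x-x_I)^2-(L^2-1)/12$ satisfies $\kappa*P-P=\sigma^2$ and
$$\sum_{x\in I}P(x)^2=\frac{L(L^2-1)(L^2-4)}{180}\leq\frac{L^5}{180}.$$
By the symmetry of $\kappa$,
$$\sum_{x\in I}P(x)b(x)-\sigma^2f(I)=\sum_{x\in I}\sum_{y\notin I}\kappa(x-y)\{P(x)f(y)-P(y)f(x)\}.$$
In each nonzero term on the right, $x$ and $y$ are within distance $a$ of one of the two points adjacent to $I$. At these two points $f\leq n^{-1/2}$, and nonnegativity gives $f(z\pm1)\leq2f(z)+\|\Delta f\|$ for all $z$. So $f(x)$ and $f(y)$ are $\mathcal O(n^{-1/2})$, and the right-hand side is $\mathcal O(L^2n^{-1/2})$.

Sum over the intervals $I$, using the Cauchy--Schwarz inequality and $\sum L^5\leq|S|^5$. We obtain
$$\sigma^2f(S)\leq\|b\|\left(|S|^5/180\right)^{1/2}+\mathcal O(|S|^2n^{-1/2}).$$
The last term is $\mathcal O(n^{-1/10})$. By \eqref{eq:b}, $|S|^5\geq(1-o(1))c(\gamma')n$, and \eqref{eq:claim} follows.

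\paragraph{$\diamond$ Step 2: Upper bound on the price.}
The kernels lie in a bounded subset of $\mathbb R^{2a+1}$. We can therefore select polynomially many of them which approximate every $\kappa_h$ within $n^{-2}$ in norm. Let $g_1,\dots,g_r$ be their convolutions with $p_\ell$. This approximation changes a risk by at most $3n^{-2}$, and the use of $\ell$ observations increases it by at most $1/\ell-1/n$. For $\ell\sim n$, therefore,
$$\min_jR(g_j,f)\leq\inf_hR(\widehat f_{n,h},f)+o(1/n)$$
uniformly in $f$.

Take $k_n=\{c(\gamma')n\}^{1/5}/(1+2\eta)$. By \eqref{eq:claim} and Theorem \ref{th:main}(a), $f_n^*$ satisfies the inequality in \eqref{eq:match} on $\mathcal G_n$ for large $n$. Outside $\mathcal G_n$, Theorem \ref{th:dom} gives
$$R(f_n^*,f)\leq R(p_n,f)+\exp(-2^{k_n})\leq\inf_hR(\widehat f_{n,h},f)+\frac{\gamma'}n+\exp(-2^{k_n}),$$
which also suffices. Hence $\price_n(\gamma)\leq\exp(-2^{k_n})$ for large $n$. Now let $\eta\to0$ and $\gamma'\uparrow\gamma$.

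\paragraph{$\diamond$ Step 3: Lower bound on the price.}
Fix $c'>c(\gamma)$, and choose $h$ such that
$$\gamma'':=1-\|\kappa\|^2-180\sigma^4/c'>\gamma.$$
Let $L=\lceil(c'n)^{1/5}\rceil$. Let $f_n(x)$ be proportional to $\varphi(x/L)$, where $\varphi(s)=30s^2(1-s)^2$ on $[0,1]$ and $\varphi=0$ elsewhere. We have $\int\varphi=1$ and $\int(\varphi'')^2=720$, and $\varphi'$ is Lipschitz on $\mathbb R$.

Taylor's formula gives $b(x)=\sigma^2\varphi''(x/L)/(2L^3)+o(L^{-3})$ uniformly for $a\leq x\leq L-a$. At the $\mathcal O(1)$ other points where $b$ is nonzero, it is $\mathcal O(L^{-3})$. Thus $\|b\|^2\sim180\sigma^4/L^5$, and \eqref{eq:gain} tends to $\gamma''$ along $(f_n)$.

Any estimator satisfying \eqref{eq:match} therefore gains at least $(\gamma''-\gamma-o(1))/n$ over $p_n$ at $f_n$. Since $\mu_n(f_n)\leq L$, Theorem \ref{th:main}(b) gives $\price_n(\gamma)\geq\exp(-2^{L/(1-\eta)})$ for large $n$. Let $\eta\to0$ and $c'\downarrow c(\gamma)$.
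\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poisson}]
Let $I_s=\{x:|x-\lambda|\leq\sqrt{s\lambda\log n}\}$. If $s<2-\beta$, Stirling's formula shows that $nf_n\to\infty$ uniformly on $I_s$, so $\mu_n(f_n)\geq(1-o(1))|I_s|$. If $s>2-\beta$, Bernstein's inequality for the Poisson law gives
$$\mu_n(f_n)\leq|I_s|+nf_n(\mathbb N\setminus I_s)\leq|I_s|+n^{1-s/2+o(1)}=|I_s|+o(\sqrt\lambda).$$
This proves the first assertion. In the rest of the proof, $K_x=K_{x,h_n}$, the index $h_n$ is dropped from the estimators, and $c,C$ are positive constants.

\paragraph{$\diamond$ Step 1: Properties of the two kernels.}
Both kernels have mean $x+o(n^{-1/2})$, uniformly in $x$. We show that, for large $n$, they also satisfy
\begin{align}
&K_x(x+i)\leq Ce^{-c|i|}&&\text{for }x\leq2\lambda,\ i\in\mathbb Z,\label{eq:K1}\\
&\textstyle\sum_{x>2\lambda}K_x(z)\leq Ce^{-c\lambda}&&\text{for }z\leq3\lambda/2,\label{eq:K2}\\
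&K_x(x+i)\to\kappa(i)&&\text{for fixed $i$, as }x/\lambda\to1.\label{eq:K3}
\end{align}
For the binomial kernel, $K_x(x+1-j)$ is the mass at $j$ of the law $\mathcal B(x+1,(1-h_n)/(x+1))$. This mass is at most $1/j!$ and tends to $e^{-1}/j!$, which gives the three properties.

For the CoM-Poisson kernel, $K_0$ is the point mass at $0$. Let $x\geq1$, let $Z$ have the law $K_x$, and take $n$ so large that $\nu=1/h_n\geq1$. The recursion $z^\nu K_x(z)=\zeta^\nu K_x(z-1)$ implies $\E Z^\nu=\zeta^\nu$ and $\E(Z+1)^{-\nu}\leq\zeta^{-\nu}$. Jensen's inequality then gives $x\leq\zeta\leq x+1$. Using the recursion again, we have for $i\geq1$
$$K_x(x+i)\leq\exp\left\{-\frac{\nu(i-1)}{x+2}\right\},\qquad K_x(x-i)\leq\exp\left\{-\frac{\nu i(i-1)}{2x}\right\}.$$
These bounds yield \eqref{eq:K1}, \eqref{eq:K2} and $C_n<\infty$.

Now let $x/\lambda\to1$ along a subsequence on which $\zeta-x$ converges, say to $\chi$. The ratio $K_x(x+i)/K_x(x+i-1)$ tends to $e^{(\chi-i)/h_0}$. By \eqref{eq:K1}, $K_x(x+\cdot)$ converges to a pmf with mean zero, proportional to $\exp[\{(2\chi-1)i-i^2\}/(2h_0)]$. The mean of this exponential family vanishes only at $\chi=1/2$, which proves \eqref{eq:K3}.

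\paragraph{$\diamond$ Step 2: Risk before normalization.}
Let $f$ be $f_n$ conditioned on $[0,3\lambda/2]$. As $\|f-f_n\|_1=\mathcal O(e^{-c\lambda})$, the risk of the pmf $\widehat f_n$ changes by $\mathcal O(ne^{-c\lambda})$ when $f_n$ is replaced by $f$. So we work under $f$, extended by zero to $\mathbb Z$.

We have $\Delta f_n(x-1)=f_n(x)\{(x-\lambda)^2-x\}/\lambda^2$, and the term in braces has second moment $2\lambda^2$ under $f_n$. Together with $\|f_n\|_\infty=\mathcal O(\lambda^{-1/2})$, this gives
$$\|f\|=\mathcal O(\lambda^{-1/4}),\qquad\|\Delta f\|_1=\mathcal O(\lambda^{-1}),\qquad\|\Delta f\|=\mathcal O(\lambda^{-5/4})=o(n^{-1/2}).$$
The discrete Taylor formula shows that
$$\left|f(x+i)-f(x)-i\{f(x+1)-f(x)\}\right|\leq|i|\sum_{|j|\leq|i|}|\Delta f(x+j)|.$$
By \eqref{eq:K1} and \eqref{eq:K2}, the bias $b=\E\widetilde f_n-f$ therefore satisfies
$$\|b\|=o(n^{-1/2}),\qquad\|b\|_1=\mathcal O(\lambda^{-1})+o(n^{-1/2}).$$
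The same two bounds show that $\sum_xK_x(z)\leq C$ on the support of $f$. Since $X_1/\lambda\to1$ in probability, \eqref{eq:K3} and dominated convergence give $\E\sum_xK_x(X_1)^2\to\|\kappa\|^2$. Hence
$$nR(\widetilde f_n,f)=n\|b\|^2+\E\sum_xK_x(X_1)^2-\|f+b\|^2\to\|\kappa\|^2.$$

\paragraph{$\diamond$ Step 3: Effect of the normalization.}
The variable $C_n$ is an average of bounded i.i.d.\ terms, and $|\E C_n-1|\leq\|b\|_1$. By Hoeffding's inequality, the event $\{C_n<1/2\}$ has probability at most $e^{-cn}$ for large $n$. On this event, $\|\widehat f_n-\widetilde f_n\|\leq1$. Outside it,
$$\|\widehat f_n-\widetilde f_n\|\leq2\,|C_n-1|\,\|\widetilde f_n\|.$$
The fourth-moment expansion used for \eqref{eq:fourth} bounds the $L^4$ norms of $|C_n-1|$ and $\|\widetilde f_n\|$ by $\mathcal O(\lambda^{-1}+n^{-1/2})$ and $\mathcal O(\lambda^{-1/4})$, respectively. Their product is $o(n^{-1/2})$, so $\E\|\widehat f_n-\widetilde f_n\|^2=o(1/n)$, and the limit of the risk follows. Steps 2 and 3 apply without change to $\ell\sim n$ observations.
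\end{proof}

\end{document}
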